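# Adding Potentials: A Short Proof of the Risk Bound for Mixing Least-Squares Regressions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Leung and Barron showed that, in Gaussian regression, an exponentially weighted mixture of least-squares projections satisfies an oracle inequality with leading constant one. We give a short proof in which the mixing weights are never differentiated and no entropy appears. Each projection is generated by a positive function, its potential, and the mixture is generated by the sum of the potentials. At the critical temperature, Stein's risk estimate is a constant plus a multiple of the Laplacian of the potential divided by the potential, so the risk estimate of the mixture follows by linearity. The inequality $xe^{-x}\le 1/e$ completes the proof. The argument gives the bound for general model weights and the refined bound for equal weights together, and extends the refinement to all model weights. An example shows that the range of temperatures cannot be enlarged.**

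***Index Terms*—Exponential weights, Laplacian, least-squares regression, model mixing, oracle inequalities, unbiased risk estimate.**

## I. Introduction

When several linear models compete to explain a response, one may average their fits instead of choosing among them. Leung and Barron [1] proved that a suitable average does almost as well as the best model, although the same data determine both the fits and the weights. Their proof computes the gain from averaging and the cost of data-dependent weights, and finds that the two cancel. This paper describes the estimator in a way that makes both computations unnecessary.

### A. Overview

Let $Y\sim\mathcal{N}(\mu,\sigma^2I)$ in $\mathbb{R}^n$, with $\mu$ arbitrary and $\sigma^2$ known. Let $\mathcal{M}$ be a collection of $M<\infty$ linear subspaces. Model $m$ has dimension $d_m$, orthogonal projection $P_m$, estimator $\hat\mu^m=P_mY$, risk $r_m=\mathbb{E}\|\hat\mu^m-\mu\|^2$, and risk estimate

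$$\hat r_m=\|Y-\hat\mu^m\|^2+\sigma^2(2d_m-n).\tag{1}$$

Fix $\beta>0$ and positive constants $\pi_m=e^{-C_m}$ with $\sum_m\pi_m\le1$. The mixture is

$$\hat\mu=\sum_m w_m\hat\mu^m,\qquad w_m\propto\pi_m\exp\Big[-\frac{\beta\hat r_m}{2\sigma^2}\Big],\qquad\sum_m w_m=1.\tag{2}$$

The main result of [1] (Theorem 5 and Corollary 6 there) is that, for $\beta=1/2$,

$$\mathbb{E}\|\hat\mu-\mu\|^2\le\min_m\{r_m+4\sigma^2C_m\},\tag{3}$$

together with the corresponding pointwise bound on Stein's unbiased estimate $\hat r$ of this risk. A further argument (Theorem 8 and Corollary 9 there) treats equal $\pi_m$ and all $\beta\le1/2$. It gives the excess risk bound $2\sigma^2\psi(M)/\beta$, where $\psi(s)\le\log s$ solves $\psi e^{\psi+1}=s-1$. We prove

$$\mathbb{E}\|\hat\mu-\mu\|^2\le\min_m\Big\{r_m+\frac{2\sigma^2}{\beta}\,\psi(1/\pi_m)\Big\},\qquad0<\beta\le\tfrac12,\tag{4}$$

and its pointwise version. These contain all the bounds just mentioned.

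The idea is clearest for $\beta=1/2$ and $\sigma^2=1$. For a positive function $f$, the estimator $Y+2\nabla f/f$ has risk estimate $n+4\Delta f/f$, where $\Delta$ is the Laplacian. The unnormalized weight $f_m=\pi_me^{-\hat r_m/4}$ generates $\hat\mu^m$ in this way, and $f=\sum_mf_m$ generates $\hat\mu$. Since $\Delta$ is linear,

$$\hat r=n+4\frac{\Delta f}{f}=\sum_m\frac{f_m}{f}\Big(n+4\frac{\Delta f_m}{f_m}\Big)=\sum_mw_m\hat r_m.\tag{5}$$

One further line bounds the last average. Sections II and III give the complete proof. Section IV is independent of that purpose and shows that no such bound holds for $\beta>1/2$.

### B. Background

The proof in [1] starts from a risk formula for mixtures with arbitrary weights. After Stein's identity, it has four steps:

1. Decompose $\|Y-\hat\mu\|^2$ so as to extract the variance of the fits under $w$.
2. Differentiate the weights in the divergence of $\hat\mu$.
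3. Recenter the resulting term and recognize a second multiple of the same variance.
4. Bound $\sum_mw_m\hat r_m$ through an information divergence.

The refined bound also needs a Fano-type decomposition of the entropy and an optimization over the largest weight.

The same four steps, with variations, underlie the treatments of Dalalyan and Tsybakov [2], Dalalyan and Salmon [3], Chernousova *et al.* [4], Giraud [5], and Mourtada *et al.* [6], several of which cover other families of estimators. Dalalyan [7] has a short proof that avoids Stein's identity and allows non-Gaussian noise. It concerns fixed vectors rather than projections of the data, and it uses steps 1 and 4, an auxiliary randomization, and a limit. In the present proof, the linearity in (5) replaces steps 1–3, and the formula for arbitrary weights is not needed. A single termwise inequality replaces both step 4 and the separate refinement.

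The ingredients are classical. Stein [8] found the risk estimate $n+4\Delta\sqrt p/\sqrt p$ for the estimator $Y+\nabla\log p$. The closest precedent is George [9], who combined shrinkage estimators by adding their marginal densities $p$ and using the linearity of the Laplacian. This is the case $\beta=1$ of our construction. Square roots of marginals also figure in recent work on minimax multiple shrinkage [10]. Our observation is that the weights of [1] at $\beta=1/2$ amount to adding Stein's square roots, which accounts for the cancellation. The function $\psi$ is from [1], and clearing a denominator before optimizing, as we do in Section III, is the standard device of fractional programming [11].

## II. Unbiased Risk Assessment by Potentials

Replacing $Y$ by $Y/\sigma$ leaves the weights unchanged and divides all risks and risk estimates by $\sigma^2$. We therefore take $\sigma^2=1$ from here on.

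The only outside result we use is Gaussian integration by parts [8]. If $g:\mathbb{R}^n\to\mathbb{R}^n$ is continuously differentiable, and $g$ and its first derivatives grow at most polynomially, then $\mathbb{E}[(Y-\mu)\cdot g(Y)]=\mathbb{E}[\operatorname{div}g(Y)]$. Expanding $\|Y-\mu+g\|^2$ then shows that Stein's estimate

$$\hat r=n+\|g\|^2+2\operatorname{div}g\tag{6}$$

is unbiased for the risk of $Y+g(Y)$.

### A. Sums of General Potentials

Call $f:\mathbb{R}^n\to(0,\infty)$ a *potential* if it is twice continuously differentiable and its first and second derivatives are bounded in absolute value by a polynomial times $f$. A finite sum of potentials is a potential. For fixed $\beta>0$, we say that $f$ *generates* the estimator

$$Y+g(Y),\qquad g=\frac{\nabla f}{\beta f}.$$

Here $\partial_jg_i=\partial_i\partial_jf/(\beta f)-\beta g_ig_j$. Thus $g$ meets the growth condition, and (6) reads

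$$\hat r=n+\frac2\beta\,\frac{\Delta f}{f}+(1-2\beta)\|g\|^2.\tag{7}$$

*Theorem 1:* Let the potentials $f_m$, $m\in\mathcal{M}$, generate estimators $\hat\mu^m=Y+g_m$ with Stein estimates $\hat r_m$. Put $f=\sum_mf_m$ and $w_m=f_m/f$. Then $f$ generates $\hat\mu=\sum_mw_m\hat\mu^m$. If $\beta\le1/2$, the Stein estimate of $\hat\mu$ satisfies

$$\hat r\le\sum_mw_m\hat r_m,\tag{8}$$

and the two sides agree if $\beta=1/2$.

*Proof:* Because $\nabla$ and $\Delta$ are linear,

$$g=\sum_mw_mg_m,\qquad\frac{\Delta f}{f}=\sum_mw_m\frac{\Delta f_m}{f_m}.$$

The first identity says that $f$ generates $\hat\mu$. Now compare (7) for $f$ with the $w$-average of (7) for the $f_m$. The Laplacian terms agree. The last terms vanish if $\beta=1/2$. If $\beta<1/2$, use $\|g\|^2\le\sum_mw_m\|g_m\|^2$, which holds by convexity. □

*Remark:* Keeping the gap in the convexity inequality gives, for every $\beta>0$,

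$$\hat r=\sum_mw_m\hat r_m-(1-2\beta)\sum_mw_m\|\hat\mu^m-\hat\mu\|^2.\tag{9}$$

This is the exact formula of [1, Corollary 2]. We need it only in Section IV.

### B. Least-Squares Potentials

*Corollary 2:* The estimates (1) are unbiased for the risks $r_m$. The Stein estimate $\hat r$ of the mixture (2) is unbiased for its risk and satisfies (8) for $\beta\le1/2$, with equality at $\beta=1/2$.

*Proof:* The unnormalized weight in (2) is

$$f_m=\pi_m\exp\Big\{-\frac\beta2\big[Y'(I-P_m)Y+2d_m-n\big]\Big\}.$$

It is the exponential of a quadratic, hence a potential. It has $g_m=(P_m-I)Y$, so it generates $P_mY$. Since $\operatorname{div}g_m=d_m-n$, its Stein estimate (6) is (1). Apply Theorem 1. □

## III. Bounding the Risk Assessment

### A. Bound on the Average Risk Estimate

*Definition 3:* For real $s\ge1$, let $\psi(s)$ be the unique $\psi\ge0$ with $\psi e^{\psi+1}=s-1$.

At integers $s\ge2$ this is the function of [1, Definition 7]. For $s>1$ we have $\psi(s)<\log s$, because $te^{t+1}$ increases on $[0,\infty)$ and its value at $t=\log s$ is $es\log s\ge e(s-1)>s-1$.

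*Theorem 4:* Let $\hat r_m$ be any real numbers, let $\beta>0$, and let $w_m\propto\pi_me^{-\beta\hat r_m/2}$ sum to one. Then for every $k\in\mathcal{M}$,

$$\sum_mw_m\hat r_m\le\hat r_k+\frac2\beta\,\psi(1/\pi_k).$$

*Proof:* Write $\psi=\psi(1/\pi_k)$ and $x_m=\beta(\hat r_m-\hat r_k)/2-\psi$. The claim is that $\sum_mw_mx_m\le0$, and $w_m$ is proportional to $\pi_me^{-x_m}$. Use $x_k=-\psi$ in the $k$th term and $xe^{-x}\le1/e$ in all the others:

$$\sum_m\pi_mx_me^{-x_m}\le-\pi_k\psi e^{\psi}+\frac{1-\pi_k}{e}=0.\qquad\square$$

### B. Risk Bound for the Mixture

*Corollary 5:* For $0<\beta\le1/2$, the mixture (2) satisfies, for every $Y$ and every $\mu$,

$$\hat r\le\min_m\Big\{\hat r_m+\frac2\beta\psi(1/\pi_m)\Big\},\qquad\mathbb{E}\|\hat\mu-\mu\|^2\le\min_m\Big\{r_m+\frac2\beta\psi(1/\pi_m)\Big\}.$$

*Proof:* By Corollary 2 and Theorem 4, $\hat r\le\hat r_k+(2/\beta)\psi(1/\pi_k)$ for each fixed $k$. Taking expectations gives the same inequality between the risks. Minimize each over $k$. □

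This proves (4). Taking $\beta=1/2$ and using $\psi(1/\pi_m)\le C_m$ gives (3). If $M\ge2$, then every $\pi_m<1$, and we also obtain the strict inequality $\hat r<\min_m\{\hat r_m+4C_m\}$ of [1, Theorem 5]. Taking $\pi_m=1/M$ in Theorem 4 and Corollary 5 gives [1, Theorem 8 and Corollary 9].

*Remark:* For unequal $\pi_m$, the bound (4) improves on that of [1]. At $\beta=1/2$, a model with $\pi_k=1/2$ is matched to within $4\psi(2)\approx1.1$, in place of $4\log2\approx2.8$, however many other models share the remaining mass.

*Remark:* Theorem 5 of [1] also records an entropy representation of the average risk estimate. It plays no part in our proof, but it is recovered as in [1] by taking logarithms in (2). For any $k$,

$$\hat r_m=\hat r_k+\frac2\beta\Big[C_k+\log w_k-\log\frac{w_m}{\pi_m}\Big].$$

Averaging under $w$ turns the last logarithm into the divergence $D(w\|\pi)$. At $\beta=1/2$ the left side averages to $\hat r$, by Corollary 2.

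## IV. An Example With Two Models

The restriction $\beta\le1/2$ entered only through the sign of the last term in (7). It is nevertheless necessary: for any larger $\beta$, including the Bayes value $\beta=1$, the excess risk can be unbounded. The example uses the familiar device of two distant candidates that are nearly tied. For the failure of exponential weights at low temperature under random design, see Lecué and Mendelson [12].

*Proposition 6:* Let $n=2$, let the models be the two coordinate axes, and let $\pi_1=\pi_2=1/2$. For every $\beta>1/2$, the risk $r$ of the mixture satisfies

$$\sup_\mu\,[\,r-\min(r_1,r_2)\,]=\infty.$$

*Proof:* The variables $S=(Y_1+Y_2)/\sqrt2$ and $T=(Y_1-Y_2)/\sqrt2$ are independent normals of unit variance. Choose $\mu$ so that their means are $a\ge1$ and $b>0$. We have

$$\hat r_2-\hat r_1=2ST,\qquad\|\hat\mu^1-\hat\mu^2\|^2=S^2+T^2,\qquad w_1w_2=\ell(\beta ST),$$

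where $\ell(x)=e^x/(1+e^x)^2$ is the logistic density. With $x_-=\max(-x,0)$, formula (9) gives

$$\hat r-\hat r_1=2STw_2+(2\beta-1)w_1w_2(S^2+T^2)\ge-2(ST)_-+(2\beta-1)S^2\ell(\beta ST).$$

Let $\varphi$ be the standard normal density. For $s\ne0$, a change of variable gives

$$\mathbb{E}\,[s^2\ell(\beta sT)]=\frac{|s|}{\beta}\int\ell(x)\,\varphi\Big(\frac{x}{\beta s}-b\Big)\,dx.$$

The integral is at most $\varphi(0)$ and tends to $\varphi(b)$ as $s\to\infty$. Also,

$$\mathbb{E}\,T_-=\int_0^\infty t\,\varphi(t+b)\,dt\le\varphi(b)\int_0^\infty te^{-bt}\,dt=\frac{\varphi(b)}{b^2}.$$

Write $S=a+Z$ with $Z$ standard normal, so that $|S|/a\le1+|Z|$ and $S/a\to1$ as $a\to\infty$. By unbiasedness and dominated convergence,

$$\liminf_{a\to\infty}\frac{r-r_1}{a}\ge\varphi(b)\Big(2-\frac1\beta-\frac2{b^2}\Big).$$

Since $\beta>1/2$, the right side is positive for large $b$. For such $b$, the difference $r-\min(r_1,r_2)\ge r-r_1$ tends to infinity with $a$. □

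## References

[1] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, pp. 3396–3410, 2006.

[2] A. S. Dalalyan and A. B. Tsybakov, "Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity," *Machine Learning*, vol. 72, pp. 39–61, 2008.

[3] A. S. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *Ann. Statist.*, vol. 40, no. 4, pp. 2327–2355, 2012.

[4] E. Chernousova, Y. Golubev, and E. Krymova, "Ordered smoothers with exponential weighting," *Electron. J. Statist.*, vol. 7, pp. 2395–2419, 2013.

[5] C. Giraud, *Introduction to High-Dimensional Statistics*. Boca Raton, FL: CRC Press, 2015.

[6] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Local risk bounds for statistical aggregation," in *Proc. Conf. Learning Theory*, 2023, arXiv:2306.17151.

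[7] A. S. Dalalyan, "Simple proof of the risk bound for denoising by exponential weights for asymmetric noise distributions," arXiv:2212.12950.

[8] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

[9] E. I. George, "Minimax multiple shrinkage estimation," *Ann. Statist.*, vol. 14, pp. 188–205, 1986.

[10] P. Bhagwat, W. E. Strawderman, and E. I. George, "Proper Bayes minimax multiple shrinkage estimation," arXiv:2607.23717, 2026.

[11] W. Dinkelbach, "On nonlinear fractional programming," *Management Sci.*, vol. 13, no. 7, pp. 492–498, 1967.

[12] G. Lecué and S. Mendelson, "On the optimality of the aggregate with exponential weights for low temperatures," *Bernoulli*, vol. 19, no. 2, pp. 646–675, 2013.
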